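# The Multi-Jackknife: Exact $p$-Values for Bounded Losses across Seeds and Test Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A claim about a training procedure is usually tested on a table of losses, with one row per test example and one column per random seed. The Multi-Bootstrap of Sellam et al. (2022) turns this table into a $p$-value whose guarantee is asymptotic. We ask how far that guarantee can be improved. For losses in a known bounded interval, we construct a randomized $p$-value that is *exactly* uniform on the boundary of the null hypothesis, for every distribution and every table with at least two rows and two columns. Suppose that both sample sizes are of order $n$ and that the first-order variance does not vanish. Then, against local alternatives, our test has power within $O(1/n)$ of the best valid test tailored to the true alternative. An example with 0/1 accuracy shows that no valid test improves on this order, at any level below $1/2$. Finally, for bounded metrics of a finite confusion table with known label frequencies, nontrivial exact tests of the seed average exist if and only if the metric is a polynomial. This admits AUC and excludes $F_1$ and expected calibration error.

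## 1 Introduction

A checkpoint is one random output of a training procedure, and a test set is one random sample from a task. Sellam et al. (2022) argue that conclusions about the procedure should account for both. Their Multi-Bootstrap resamples seeds and examples independently, and they prove that it is consistent as both samples grow. They also raise two questions: what rate of convergence is possible, with $n^{-1/2}$ plausible and $1/n$ difficult, and whether the method extends to nonlinear metrics.

We study both questions for the end product of the method, its $p$-value. We do not try to estimate the sampling distribution more accurately. We ask instead how well any test can control its level, and how much power it can retain while doing so. The obstacle is dependence: two losses that share a seed or an example are dependent, through an interaction of unknown form.

Our contributions are:

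- We construct the **Multi-Jackknife**, a randomized $p$-value with zero calibration error for bounded losses (§3.2). It covers fixed-baseline, paired and unpaired designs, and any fixed number of crossed factors. Its exactness needs no smoothness or non-degeneracy condition.
- We bound its loss of power against local alternatives at all sample sizes (§3.3). In the balanced, non-degenerate regime the bound is $O(1/n)$. We prove a matching lower bound for all valid tests at levels below $1/2$.
- We determine which metrics of a finite confusion table admit exact tests (§4). The answer separates checkpoints from procedures: the $F_1$ score of one checkpoint can be tested exactly, while its average over seeds cannot.

**Additional Related Work.** The Multi-Bootstrap is a form of the pigeonhole bootstrap (McCullagh, 2000; Owen, 2007; Davezies et al., 2021). Menzel (2021) obtains pointwise refinements for a modified bootstrap, and shows that the sampling distribution cannot be estimated uniformly. Hounyo et al. (2026) and LeMinh (2026) give uniform asymptotic guarantees. Guo et al. (2026) give finite-sample permutation tests for multiway data. Such tests rely on an invariance, which a hypothesis about the mean alone does not supply.

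For a *single independent sample*, several methods combine finite-sample validity with first-order efficiency (Romano and Wolf, 2000; Austern and Mackey, 2022; Martinez-Taboada and Ramdas, 2026). Gaffke's test is another (Vlassis and Thomas, 2026; Ming et al., 2026). Closest to our work are the leave-one-out duality of Zhu and Duchi (2026) and *Leave-One-Out Testing by Betting* (2027), which gives an exact randomized test for a bounded mean. The underlying leave-one-out identity goes back at least to Hoeffding (1977).

Exactness for one factor is therefore known. Those tests can be applied to the diagonal of our table, but that generally loses power at first order. To our knowledge, an exact and efficient test for the full table is new, as are the matching $1/n$ bounds.

## 2 Setting

**Sampling Model.** There are $K$ factors. For factor $k$ we draw $Z_{k1},\dots,Z_{kn_k}$ from an unknown distribution $\mu_k$, where $n_k\ge2$ and all draws are independent. For every cell $i=(i_1,\dots,i_K)$ we observe
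$$\ell_i=\ell(Z_{1i_1},\dots,Z_{Ki_K})\in[0,1].$$
Let $\theta=\theta(\mu)=\mathbb E\ell_i$, and let $\widehat\theta$ be the average over cells. For a given $\theta_0\in[0,1]$, we test $H_0:\theta\le\theta_0$. Define
$$\varepsilon_k=\frac1{n_k-1},\qquad \varepsilon=\max_k\varepsilon_k,\qquad g_k(z)=\mathbb E[\ell\mid Z_k=z]-\theta,\qquad \sigma^2=\sum_k\frac{\mathbb Eg_k^2}{n_k}.$$
Thus $\sigma^2$ is the first-order variance of $\widehat\theta$. We write $\sigma_*$ for the standard deviation of the Multi-Bootstrap replicates, in the limit of infinitely many replicates.

**Experimental Designs.** The three designs of Sellam et al. fit this model.

1. *Fixed baseline.* The two factors are examples and seeds, and $\theta_0$ is the baseline score.
2. *Paired samples.* With scores $\ell$ and $\ell'$ for the two procedures, use $(1+\ell'-\ell)/2$ and $\theta_0=1/2$.
3. *Unpaired samples.* Use the same difference, with the two sets of seeds as separate factors, so that $K=3$.

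Nested fine-tuning seeds are treated as part of their pre-training seed, and their losses are averaged.

**Power Benchmark.** A test $\psi$ maps the data to a rejection probability. It is *valid* at level $\alpha$ if $\mathbb E_\mu\psi\le\alpha$ whenever $\theta(\mu)\le\theta_0$. For a fixed function $\ell$, the power envelope is
$$\beta^*(\mu)=\sup\{\mathbb E_\mu\psi:\psi\text{ is valid at level }\alpha\}.$$
A test in this supremum may inspect all the $Z_{kj}$, may use the function $\ell$, and may be designed for the particular alternative $\mu$. Our test will see only the table of losses.

## 3 Exact Testing with Multiple Checkpoints

### 3.1 Why Randomization Is Needed

Suppose that each seed is right on all examples or wrong on all examples, with equal probability, and that $\theta_0=1/2$. Consider any deterministic $p$-value that is computed from the table and ignores the order of the $n_{\rm s}$ seeds. It is a function of one binomial count, so it has an atom of mass at least $c/\sqrt{n_{\rm s}}$. Its distribution function is then at distance at least $c/(2\sqrt{n_{\rm s}})$ from the uniform one.

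This applies to the ideal Multi-Bootstrap and to its studentized and iterated versions. We therefore allow the $p$-value to be random given the data.

### 3.2 Multi-Jackknife Procedure

The starting point is that a cell is independent of the table that remains after its row and its column are deleted.

Put $y_i=\ell_i-\theta_0$. For a product distribution $\pi=\pi_1\otimes\dots\otimes\pi_K$ on the cells, write $\pi[\cdot]$ for the average. Let $a^k=\pi[y\mid i_k]-\pi[y]$ be the main effect of factor $k$, where conditioning means averaging over the other indices. We use a mean, a variance and a skewness statistic:
$$t=\frac{\pi[y]}{\varepsilon},\qquad v=\frac1{\varepsilon^2}\sum_k\varepsilon_k\,\pi[(a^k)^2],$$
$$\gamma=\frac1{2\varepsilon^3}\Big(\sum_k\varepsilon_k^2\,\pi[(a^k)^3]+\sum_{k,l}\varepsilon_k\varepsilon_l\,\pi[ya^ka^l]+2\sum_{k\ne l}\varepsilon_k\varepsilon_l\,\pi[ya^ka^l]\Big).$$
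Let $x=(t,v,\gamma)$ be their values when $\pi$ is uniform on all cells. Let $x_i$ be their values when $\pi$ is uniform on the cells that differ from $i$ in *every* coordinate. The same constants $\varepsilon_k$ are used in both cases.

Next, let $\tau(\zeta)=\sqrt{1+\zeta^2}$, and let $\rho$ be the probability density on $\mathbb R$ proportional to $e^{-\tau}/\tau$. Given constants $\lambda,\kappa\ge1$, put $b=1/(2\kappa)$ and define
$$Q_s(x,\zeta)=s(t+\kappa\zeta)-s^2\Big(\frac v2+\kappa^2\tau(\zeta)\Big)+\frac{s^3\gamma}3-\frac{\lambda s^4v}4,$$
$$A=\int_0^be^{Q_s}ds,\qquad B=\int_{-b}^0e^{Q_s}ds,\qquad h_\alpha(x)=\int\min\{\alpha A,(1-\alpha)B\}\,\rho(\zeta)\,d\zeta .$$
The minimum is modeled on the solution of Stein's equation for a half-line (Chen et al., 2011). Finally, set
$$F(\alpha)=\alpha+\frac1{\varepsilon\,n_1\cdots n_K}\sum_iy_i\,h_\alpha(x_i),\qquad0\le\alpha\le1.\tag{1}$$
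The Multi-Jackknife $p$-value $\widehat p$ is a random draw from $F$.

When $\theta=\theta_0$, every summand in (1) has mean zero. The work lies in showing that $F$ is a distribution function for every possible table, and that the resulting test is powerful.

**Theorem 1.** *There are constants $\lambda,\kappa$, depending only on $K$, for which the following hold for all $n_1,\dots,n_K\ge2$.*

*(a) For every table with entries in $[0,1]$, $F$ is a continuous distribution function on $[0,1]$. For every $\ell$, $\mu$ and $\alpha\in(0,1)$, the difference $\mathbb P(\widehat p\le\alpha)-\alpha$ has the same sign as $\theta-\theta_0$. In particular, $\widehat p$ is exactly uniform when $\theta=\theta_0$.*

*(b) Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha)$. There are $C,c>0$, depending only on $K$ and $\alpha$, such that for every such table*
$$\big|F(\alpha)-1\{\widehat\theta-\theta_0>z\sigma_*\}\big|\le\frac{C\varepsilon^2}{\varepsilon^2+\sigma_*^2}+C\exp\Big(-\frac{c\,|\widehat\theta-\theta_0-z\sigma_*|}{\varepsilon}\Big).$$

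The proof is in Appendix A. Part (b) limits the role of randomization. When $\sigma_*\gg\varepsilon$, the test nearly always agrees with the normal test based on the Multi-Bootstrap standard error. The exception is a window of width of order $\varepsilon$ around the critical value, which is the largest effect that one seed or one example can have.

### 3.3 Power of the Test

**Theorem 2.** *Fix $K$, $\alpha\in(0,1)$ and $M>0$. There is a constant $C$ such that, for all sample sizes $n_k\ge2$, all $\ell$ with values in $[0,1]$, and all $\mu$ with $0<\theta-\theta_0\le M\sigma$,*
$$\beta^*(\mu)-\mathbb P_\mu(\widehat p\le\alpha)\le C\,\frac{\varepsilon^2}{\sigma^2}.$$

If every $n_k$ is of order $n$ and $n\sigma^2$ is bounded below, the right side is $O(1/n)$.

The proof, in Appendix B, follows the principle that first-order efficient tests of equal size also agree in power at the next order (Bickel et al., 1981). Our size is exact, so we can apply this principle without Edgeworth expansions. In particular, the theorem covers 0/1 accuracy.

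The remaining gap cannot be closed. Consider a task in which a prediction is wrong exactly when a hard example meets a bad seed.

**Theorem 3.** *Let $K=2$, $n_1=n_2=n$, $\ell(z_1,z_2)=1-z_1z_2$ on $\{0,1\}^2$, and $\theta_0=3/4$. For each $\alpha\in(0,1/2)$ there is $c>0$ with the following property. For all sufficiently large $n$ and every test $\psi$ valid at level $\alpha$, some $\mu$ with $0<\theta-\theta_0\le3\sigma$ and $1/16\le n\sigma^2\le1/4$ satisfies*
$$\beta^*(\mu)-\mathbb E_\mu\psi\ge c/n.$$

The proof is in Appendix C. The interaction bends the boundary of the null hypothesis, so that a test close to optimal at one alternative must be too conservative near another. Losses of order $1/n$ are familiar from the theories of deficiency and curvature (Hodges and Lehmann, 1970; Efron, 1975). Theorem 3 establishes such a loss here for arbitrary randomized tests on discrete data.

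## 4 Application: Nonlinear Metrics

Sellam et al. conjecture that the Multi-Bootstrap remains consistent for nonlinear metrics such as AUC and expected calibration error. We settle the corresponding question about exactness for finite outputs. This does not decide their asymptotic conjecture.

Let labels and model outputs take finitely many values, and suppose that the label probabilities are known and positive. The model $f_S$ trained with seed $S$ has a confusion table
$$\mathsf c_S(o\mid y)=\mathbb P(f_S(X)=o\mid Y=y,S).$$
For a bounded measurable metric $T$, the target is $\theta=\mathbb E\,T(\mathsf c_S)$. A test sees the labels of $n_{\rm x}$ examples and the outputs of $n_{\rm s}$ models on them. Call it *exact* if it rejects with probability $\alpha$ for every task and procedure that have these label probabilities and satisfy $\theta=\theta_0$.

**Theorem 4.** *Let $\alpha\in(0,1)$ and $\inf T<\theta_0<\sup T$.*

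*(a) If $T$ is a polynomial of degree $d$, $n_{\rm x}\ge2d$ and $n_{\rm s}\ge2$, then some exact test has power above $\alpha$ whenever $\theta>\theta_0$.*

*(b) If $T$ is not a polynomial of degree at most $n_{\rm x}$, then for any number of seeds, every exact test rejects with probability $\alpha$ under every alternative.*

The proof is in Appendix D. AUC is quadratic in the confusion table, so (a) applies. The $F_1$ score is a non-polynomial ratio, so (b) applies. Part (b) also covers binary expected calibration error, which has a kink whenever there are at least two output scores and one of them lies in $(0,1)$.

For a single checkpoint, $F_1\le\theta_0$ holds exactly when the bounded per-example variable $2\,\mathrm{TP}-\theta_0(2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$ has nonpositive mean. That hypothesis has a nontrivial exact test. For $F_1$, then, the obstruction is created by averaging over seeds.

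## 5 Conclusion

For bounded per-example losses, the calibration error of the Multi-Bootstrap $p$-value can be removed entirely by a randomized procedure. In the balanced, non-degenerate regime, its worst-case loss of local power has the optimal order $1/n$. Among metrics of a finite confusion table, exactness extends precisely to polynomials.

We have not computed or optimized $\lambda$ and $\kappa$. The results establish what is attainable, and we make no claim about numerical performance with 25 seeds.

## A Proof of Theorem 1

We first fix notation. Write $w=1+v$, $J=A+B$, and $\Delta_i=x_i-x=(\Delta t,\Delta v,\Delta\gamma)$. For an array $u$, let $\langle u\rangle$ be its average over cells, divided by $\varepsilon$. For a function $g(x,\zeta)$, define
$$\mathcal Ag=\langle y_i\,g(x_i,\zeta)\rangle,\qquad \mathcal Lg=\mathcal Ag+\kappa\,(\zeta g-\tau\,\partial_\zeta g)(x,\zeta).$$
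Then $\mathcal A1=t$ and $F(\alpha)=\alpha+\mathcal Ah_\alpha$. Since $(\tau\rho)'=-\zeta\rho$,
$$(\mathcal Lg-\mathcal Ag)\,\rho=-\kappa\,\partial_\zeta(\tau\rho g).\tag{2}$$
For fixed $x$, the functions $A$, $B$ and their $\zeta$-derivatives are $O(e^{|\zeta|/2})$. Hence the integrals below converge, and boundary terms at infinity vanish.

We always require $\kappa\ge1$ and $\lambda b\le1$. Under these conditions, the constants in Steps 1 and 2 and in Lemmas 1–3 depend only on $K$. We first fix $\lambda$, and then take $\kappa$ large in terms of $K$.

The proof has three steps. The first shows that $A$ and $B$ solve two linear equations up to errors of known sign. The second uses these signs to prove that $F$ is nondecreasing. The third bounds the size of the errors.

**Step 1.** The effect of a deletion is controlled by the following lemma.

**Lemma 1.** *For every table, $|\gamma|\le Cv$, $|\Delta_i|\le C$ and $\langle|\Delta|^2\rangle\le Cw$. Moreover,*
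$$\langle y\Delta t\rangle=-v+O(1),\qquad|\langle y\Delta v\rangle|+|\langle y\Delta\gamma\rangle|\le Cw,\qquad\tfrac12\langle y((\Delta t)^2-\Delta v)\rangle=\gamma+O(1).$$

As a result, $\mathcal L$ acts on $e^{Q_s}$ almost as differentiation in $s$.

**Lemma 2.** *There is $\lambda$, depending only on $K$, such that for all large $\kappa$, every table, every $\zeta$ and $|s|\le b$,*
$$\mathcal Le^{Q_s}=(\partial_sQ_s+s\,m_s)\,e^{Q_s},\qquad\text{where }0\le m_s\le2\kappa^2\tau+2\lambda s^2v.$$

Integrating in $s$ and using $Q_0=0$ gives
$$r_+:=1+\mathcal LA=e^{Q_b}+\int_0^bs\,m_se^{Q_s}ds\ge0,\qquad r_-:=1-\mathcal LB=e^{Q_{-b}}+\int_{-b}^0|s|\,m_se^{Q_s}ds\ge0.\tag{3}$$

**Step 2.** We next locate the point where the minimum in $h_\alpha$ changes branch.

**Lemma 3.** *For each $\alpha\in(0,1)$ and $x\in\mathbb R^3$, the equation $\alpha A=(1-\alpha)B$ has a unique solution $\zeta_\alpha(x)$, and $\alpha A<(1-\alpha)B$ exactly when $\zeta<\zeta_\alpha(x)$. The function $\zeta_\alpha$ is smooth, with*
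$$\tfrac43b\le-\partial_t\zeta_\alpha\le4b,\qquad|\partial_v\zeta_\alpha|+|\partial_\gamma\zeta_\alpha|+\|\nabla^2\zeta_\alpha\|\le Cb^2.$$
*Also, $|\nabla_x\log J|\le Cb$ and $|\partial_\zeta\log(J\rho)|\le C$ everywhere.*

We have $h_0=h_1=0$, so $F(0)=0$ and $F(1)=1$. The map $\alpha\mapsto h_\alpha(x)$ is absolutely continuous, with derivative
$$\int_{\zeta<\zeta_\alpha(x)}A\rho-\int_{\zeta>\zeta_\alpha(x)}B\rho.$$
Fix the table and put $\zeta_0=\zeta_\alpha(x)$. In this derivative at $x_i$, move the cut from $\zeta_\alpha(x_i)$ to $\zeta_0$. The correction term is
$$H_i=\int_{\zeta_0}^{\zeta_\alpha(x_i)}J(x_i,\zeta)\rho(\zeta)\,d\zeta.$$
Writing $I_0=J(x,\zeta_0)\rho(\zeta_0)$ and using (2), we obtain
$$\begin{aligned}F'(\alpha)&=\int_{\zeta<\zeta_0}(1+\mathcal AA)\rho+\int_{\zeta>\zeta_0}(1-\mathcal AB)\rho+\langle yH\rangle\\&=\int_{\zeta<\zeta_0}r_+\rho+\int_{\zeta>\zeta_0}r_-\rho+\kappa\tau(\zeta_0)I_0+\langle yH\rangle.\end{aligned}\tag{4}$$

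By Lemma 3, the interval defining $H_i$ has length $O(b|\Delta_i|)$, and its integrand is $I_0(1+O(b|\Delta_i|))$. Taylor's theorem gives
$$H_i=I_0\big(\nabla\zeta_\alpha(x)\cdot\Delta_i+O(b^2|\Delta_i|^2)\big).$$
Lemma 1 then yields
$$\langle yH\rangle\ge I_0\big(\tfrac43bv-Cb-Cb^2(1+v)\big)\ge-I_0$$
once $b$ is small enough. Since $\kappa\tau\ge1$, (3) and (4) show that $F'\ge0$. Thus $F$ is a continuous distribution function.

The statistic $x_i$ uses none of the draws that determine $y_i$, so the two are independent. The $x_i$ are also identically distributed. Therefore
$$\mathbb P(\widehat p\le\alpha)=\mathbb EF(\alpha)=\alpha+\varepsilon^{-1}(\theta-\theta_0)\,\mathbb Eh_\alpha(x_i).$$
For $0<\alpha<1$, the last expectation is finite and positive. This proves (a).

**Step 3.** Put $u=t+\kappa\zeta$ and $\omega=v+2\kappa^2\tau(\zeta)$, so that $\omega\ge w$ and $b^2\omega\ge1/2$. By Lemma 1, for $\kappa$ large in terms of $K$,
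$$|Q_s-su+s^2\omega/2|\le C|s|^3\omega\le s^2\omega/4\qquad(|s|\le b).\tag{5}$$
We now fix $\kappa$. From here on, constants may also depend on $\alpha$.

Move the cut to $\zeta_0$ as before, this time in $h_\alpha(x_i)$ itself. The boundary terms from (2) cancel, because $\alpha A=(1-\alpha)B$ at $(x,\zeta_0)$. Hence
$$F(\alpha)=\int_{\zeta>\zeta_0}\rho+\alpha\int_{\zeta<\zeta_0}r_+\rho-(1-\alpha)\int_{\zeta>\zeta_0}r_-\rho+\langle y\widetilde H\rangle,\tag{6}$$
where
$$\widetilde H_i=\int_{\zeta_0}^{\zeta_\alpha(x_i)}(\alpha A-(1-\alpha)B)(x_i,\zeta)\,\rho(\zeta)\,d\zeta.$$

*The middle terms.* Suppose $\zeta\le\zeta_0$. If $u>0$, then (5) gives $B\le1/u$ and $A\ge c/\sqrt\omega$. Since $\alpha A\le(1-\alpha)B$, we have $u\le C\sqrt\omega$ in all cases. Therefore
$$e^{Q_s}\le Ce^{-s^2\omega/8}\tag{7}$$
for $0\le s\le b$. By (3) and Lemma 2,
$$r_+\le C\big(e^{-b^2\omega/8}+\tau/\omega+v/\omega^2\big)\le C\tau/w.$$
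Symmetrically, $\zeta\ge\zeta_0$ gives $u\ge-C\sqrt\omega$ and $r_-\le C\tau/w$. The two middle terms of (6) are thus $O(1/w)$.

*The last term.* From now on, $u$ and $\omega$ are evaluated at $\zeta_0$. There $|u|\le C\sqrt\omega$, and (7) holds for all $|s|\le b$. On the interval defining $\widetilde H_i$,
$$|Q_s(x_i,\zeta)-Q_s(x,\zeta_0)|\le C|s||\Delta_i|.$$
On that interval, it follows that
$$|\alpha A-(1-\alpha)B|\le C|\Delta_i|\int|s|e^{-s^2\omega/8}ds\le C|\Delta_i|/w.$$
Hence $|\widetilde H_i|\le C\rho(\zeta_0)|\Delta_i|^2/w$, and Lemma 1 gives $|\langle y\widetilde H\rangle|\le C\rho(\zeta_0)$. We have shown that
$$|F(\alpha)-1\{\zeta_0<0\}|\le C/w+Ce^{-|\zeta_0|}.\tag{8}$$

*The location of the cut.* Let $W=u/\sqrt\omega$, which is bounded. Replace $Q_s$ by $su-s^2\omega/2$, and extend the integrals defining $A$ and $B$ to half-lines. By (5) and (7), each change costs $O(1/\omega)$. Thus
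$$A=\frac{\Phi(W)}{\sqrt\omega\,\Phi'(W)}+O(1/\omega),\qquad B=\frac{\Phi(-W)}{\sqrt\omega\,\Phi'(W)}+O(1/\omega).$$
The equation $\alpha A=(1-\alpha)B$ gives $\Phi(-W)=\alpha+O(\omega^{-1/2})$, and so $u=z\sqrt\omega+O(1)$. With $U=t-z\sqrt v$, this reads
$$U=-\kappa\zeta_0+O\big(\sqrt{\tau(\zeta_0)}\big).$$
If $|U|$ exceeds a constant, then $|\zeta_0|\ge c|U|$, and $U$ and $\zeta_0$ have opposite signs. So (8) gives
$$|F(\alpha)-1\{U>0\}|\le C/w+Ce^{-c|U|}.\tag{9}$$
For bounded $|U|$, (9) holds after enlarging $C$.

Finally, let $y^E$ be the orthogonal analysis-of-variance components of the table, indexed by sets $E$ of factors. Independent resampling of the factors gives
$$\sigma_*^2=\sum_{E\ne\emptyset}\frac{\pi[(y^E)^2]}{\prod_{k\in E}n_k}=\varepsilon^2v+O(\varepsilon^2).$$
Replacing $\sqrt v$ by $\sigma_*/\varepsilon$ therefore changes $U$ by $O(1)$ and $w$ by a bounded factor. This proves (b). ∎

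### A.1 Proof of Lemma 1

Let $\pi$ be uniform, and let $\|\cdot\|$ be the $L^2(\pi)$ norm. We have $|y|\le1$, $|a^k|\le1$, $\varepsilon v\le K$, and
$$\varepsilon_k\|a^k\|\le\varepsilon^{3/2}\sqrt v.\tag{10}$$
Cauchy–Schwarz then gives $|\gamma|\le Cv$.

Deleting the levels of cell $i$ replaces each $\pi_r$ by $\pi_r-\varepsilon_r(\delta_{i_r}-\pi_r)$. Consider the functionals $\pi[y]$, $\pi[(a^k)^2]$, $\pi[(a^k)^3]$ and $\pi[ya^ka^l]$. Each is a fixed linear combination of averages of products of at most three entries of $y$, with at most $3K$ indices drawn independently from the $\pi_r$. Expanding these product measures shows that each functional changes by
$$-\sum_r\varepsilon_rI^r(i_r)+O(\varepsilon^2).$$
Here $I^r(j)$ is the derivative in the direction $\delta_j-\pi_r$. It is bounded and has mean zero in $j$. Specifically:

- For $\pi[y]$, we have $I^r=a^r$.
- For $\pi[(a^k)^2]$, we have $I^k=(a^k)^2-\|a^k\|^2$, and $I^r=2\pi[ya^k\mid i_r]-2\|a^k\|^2$ for $r\ne k$. In both cases $\|I^r\|\le C\|a^k\|$.
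- For the cubic functionals, each term in the product rule retains an undifferentiated factor $a^k$ or $a^l$, and its other factors are bounded. Hence $\|I^r\|\le C(\|a^k\|+\|a^l\|)$, with $l=k$ for $\pi[(a^k)^3]$.

Each coordinate of $\Delta_i$ is therefore of the form $\sum_re^r(i_r)+O(\varepsilon)$, with $e^r$ bounded and centered. For $\Delta t$, we have $e^r=-\varepsilon_ra^r/\varepsilon$. For $\Delta v$ and $\Delta\gamma$, (10) gives $\|e^r\|\le C\varepsilon_r\sqrt{v/\varepsilon}$. In all three cases $\|e^r\|^2\le C\varepsilon v$, which proves the bounds on $|\Delta_i|$ and $\langle|\Delta|^2\rangle$.

Since $e^r$ is centered, $\langle ye^r\rangle=\pi[a^re^r]/\varepsilon$. For $\Delta t$ these terms sum to $-v$. For $\Delta v$ and $\Delta\gamma$ they are $O(v)$, by (10). The $O(\varepsilon)$ remainders contribute $O(1)$.

Finally, the explicit derivatives give
$$\langle y\Delta v\rangle=-\varepsilon^{-3}\Big(\sum_k\varepsilon_k^2\pi[(a^k)^3]+2\sum_{k\ne l}\varepsilon_k\varepsilon_l\pi[ya^ka^l]\Big)+O(1),$$
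$$\langle y(\Delta t)^2\rangle=\varepsilon^{-3}\sum_{k,l}\varepsilon_k\varepsilon_l\pi[ya^ka^l]+O(\sqrt{\varepsilon v}+\varepsilon).$$
Subtracting the first from the second proves the last assertion. ∎

### A.2 Proof of Lemma 2

We have
$$Q_s(x_i,\zeta)-Q_s(x,\zeta)=s\Delta t-\tfrac12s^2\Delta v+s^3\big(\tfrac13\Delta\gamma-\tfrac14\lambda s\Delta v\big).$$
Since $\lambda|s|\le1$ and $|\Delta_i|\le C$, the exponential of this difference equals
$$1+s\Delta t+\tfrac12s^2\big((\Delta t)^2-\Delta v\big)+s^3\big(\tfrac13\Delta\gamma-\tfrac14\lambda s\Delta v\big)+O(|s|^3|\Delta_i|^2).$$
Lemma 1 gives
$$e^{-Q_s}\mathcal Ae^{Q_s}=t-sv+s^2\gamma+sR,\qquad|R|\le C_1(1+s^2v),$$
where $C_1\ge1$ depends only on $K$. Direct differentiation gives
$$e^{-Q_s}(\mathcal L-\mathcal A)e^{Q_s}=\kappa\zeta-s\kappa^2\tau(1-s\kappa\tau'),$$
$$\partial_sQ_s=t+\kappa\zeta-sv-2s\kappa^2\tau+s^2\gamma-\lambda s^3v.$$
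Thus
$$m_s=\kappa^2\tau(1+s\kappa\tau')+\lambda s^2v+R.$$
Since $|s\kappa\tau'|\le1/2$, both bounds follow with $\lambda=C_1$ and $\kappa\ge2C_1$. ∎

### A.3 Proof of Lemma 3

We have $\partial_tQ_s=s$, and both $|\partial_vQ_s|$ and $|\partial_\gamma Q_s|$ are at most $b|s|$. Also,
$$\partial_\zeta Q_s=s\kappa(1-s\kappa\tau'),$$
where the last factor lies in $[1/2,3/2]$. The only nonzero second derivative in $(x,\zeta)$ satisfies $|\partial_\zeta^2Q_s|\le\kappa|s|$. Together with $|(\log\rho)'|\le2$, these facts prove the bounds on $\log J$ and $\log(J\rho)$.

Let $\Lambda=\log(A/B)$. Let $\mathbb E_+$ and $\mathbb E_-$ average over $s$ with density proportional to $e^{Q_s}$, on $[0,b]$ and $[-b,0]$ respectively. Put $\bar s=\mathbb E_+|s|+\mathbb E_-|s|$. Every first derivative satisfies $\partial\Lambda=\mathbb E_+\partial Q_s-\mathbb E_-\partial Q_s$, so
$$\Lambda_t=\bar s,\qquad\tfrac12\kappa\bar s\le\Lambda_\zeta\le\tfrac32\kappa\bar s,\qquad|\Lambda_v|,|\Lambda_\gamma|\le b\bar s.$$
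A second derivative is a difference of two terms of the form $\mathbb E_\pm\partial\partial'Q_s+\mathrm{Cov}_\pm(\partial Q_s,\partial'Q_s)$. Hence
$$\|\Lambda_{xx}\|\le Cb\bar s,\qquad|\Lambda_{x\zeta}|\le C\bar s,\qquad|\Lambda_{\zeta\zeta}|\le C\kappa\bar s.$$

As $\zeta\to\infty$, $Q_s$ increases to $\infty$ for $s>0$ and decreases to $-\infty$ for $s<0$. The reverse holds as $\zeta\to-\infty$. So $\Lambda$ increases strictly from $-\infty$ to $\infty$, and the equation $\Lambda=\log((1-\alpha)/\alpha)$ defines a smooth function $\zeta_\alpha$.

Its gradient is $-\Lambda_x/\Lambda_\zeta$, which gives the first-derivative bounds. Differentiating once more,
$$\|\nabla^2\zeta_\alpha\|\le\frac{\|\Lambda_{xx}\|+2|\Lambda_{x\zeta}||\nabla\zeta_\alpha|+|\Lambda_{\zeta\zeta}||\nabla\zeta_\alpha|^2}{\Lambda_\zeta}\le\frac{Cb\bar s}{\kappa\bar s}\le Cb^2.\qquad∎$$

## B Proof of Theorem 2

Constants here depend on $K$, $\alpha$ and $M$. Unmarked expectations and $L^p$ norms are taken under $\mu$. Put
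$$\phi=F(\alpha),\qquad\nu=\frac{\sigma^2}{\varepsilon^2},\qquad d=\frac{\theta-\theta_0}\varepsilon\le M\sqrt\nu,\qquad\xi_{kj}=\frac{g_k(Z_{kj})}{n_k\varepsilon},\qquad\Xi=\sum_{k,j}\xi_{kj}.$$
The $\xi_{kj}$ are independent, centered and bounded by one, and $\mathrm{Var}\,\Xi=\nu$. The theorem is trivial for bounded $\nu$, so we assume that $\nu$ is large.

We will find $\mu^0$ with $\theta(\mu^0)=\theta_0$, and a number $\chi\in[c,C]$, such that *every* test $\psi$ satisfies
$$\mathbb E\psi-\mathbb E\phi\le\chi\,(\mathbb E_{\mu^0}\psi-\alpha)+C/\nu.\tag{11}$$
Each $\mu_k^0$ will be within $C/\sqrt\nu$ of $\mu_k$ in total variation. Taking the supremum in (11) over valid tests proves the theorem.

We construct $\mu^0$ in Step 1, compare our statistic with the likelihood ratio in Step 2, and bound the cost of their disagreement in Step 3.

**Step 1.** For $0\le\eta\le1/2$, multiply each $\mu_k$ by the density $1-\eta g_k/(n_k\varepsilon)$. Expand the product of these densities, and use $\mathbb E\xi_{kj}^2\le\nu/n_k\le\nu\varepsilon$. This shows that $\theta/\varepsilon$ changes by $-\eta\nu+O(\eta^2\nu)$.

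By continuity, some $\eta$ with $0<\eta\le2d/\nu\le2M/\sqrt\nu$ gives mean exactly $\theta_0$. Let $\mu^0$ be the resulting distributions. Their likelihood ratio with respect to $\mu$ is
$$L=\prod_{k,j}(1-\eta\xi_{kj})=\exp\{-\eta(\Xi+R_1)+m_0\},$$
where $m_0=\mathbb E\log L=O(\eta^2\nu)=O(1)$. The remainder $R_1$ is obtained by centering a sum of independent terms of size $O(\eta\xi_{kj}^2)$, so $\|R_1\|_4\le C$. Also, $\mathbb EL^2\le e^{\eta^2\nu}\le C$.

Set $a=z\sqrt\nu-d$ and $U'=\Xi+R_1-a$. Then $e^{-\eta U'}=\chi L$, where $\chi=e^{\eta a-m_0}\in[c,C]$. Theorem 1 gives $\mathbb E_{\mu^0}\phi=\alpha$. The Neyman–Pearson argument therefore yields
$$\begin{aligned}\mathbb E\psi-\mathbb E\phi-\chi(\mathbb E_{\mu^0}\psi-\alpha)&=\mathbb E\big[(\psi-\phi)(1-e^{-\eta U'})\big]\\&\le\mathbb E\big[|\phi-1\{U'>0\}|\,|1-e^{-\eta U'}|\big].\end{aligned}\tag{12}$$

**Step 2.** Write $t=d+\Xi+R_2$. Then $\varepsilon R_2$ is the sum of the Hoeffding components of $\widehat\theta$ that involve at least two factors. Apply the Marcinkiewicz–Zygmund inequality one factor at a time. For $2\le p\le8$, it bounds the $L^p$ norm of the component indexed by $E$ by $C\prod_{k\in E}n_k^{-1/2}$. Thus $\|R_2\|_4\le C$.

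The same argument, applied to slices of the table, gives $a^k(j)=g_k(Z_{kj})+e_{kj}$ with $\|e_{kj}\|_8\le C\sqrt\varepsilon$. Now $\sqrt v$ is the Euclidean norm of the vector with entries
$$\frac{a^k(j)}{\varepsilon\sqrt{n_k(n_k-1)}}=\xi_{kj}+O\Big(\frac{|e_{kj}|+\varepsilon}{n_k\varepsilon}\Big).$$
The squared length of the error vector has $L^4$ norm at most $C\sum_k(n_k\varepsilon)^{-1}\le C$. Rosenthal's inequality gives $\|\sum\xi_{kj}^2-\nu\|_8\le C\sqrt\nu$. Together these give $\|\sqrt v-\sqrt\nu\|_8\le C$. Hence $R_3=(v-\nu)/\sqrt\nu$ satisfies $\|R_3\|_4\le C$.

Define
$$D=|R_1|+|R_2|+|z||R_3|,\qquad G=(|\Xi-a|-D)_+.$$
Both $U=t-z\sqrt v$ and $U'$ lie within $D$ of $\Xi-a$. If $G>0$, they have the same sign and $|U|\ge G$. By (9),
$$|\phi-1\{U'>0\}|\le C/w+Ce^{-cG},\qquad|U'|\le G+2D.$$

**Step 3.** The events $\{v<\nu/2\}$ and $\{D>\sqrt\nu\}$ each have probability $O(\nu^{-2})$. In particular, $\|1/w\|_2\le C/\nu$. Since $\|1-e^{-\eta U'}\|_2\le C$, the term $C/w$ and the event $\{D>\sqrt\nu\}$ each contribute $O(1/\nu)$ to (12).

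On $\{D\le\sqrt\nu\}$, we have $|1-e^{-\eta U'}|\le C\eta(G+2D)e^{\eta G}$. For large $\nu$, the remaining contribution is therefore at most
$$C\eta\,\mathbb E\big[(1+D)e^{-cG/2}\big].\tag{13}$$
We bound this by a weighted version of the randomized concentration argument of Chen and Shao (2007).

**Lemma 4.** *Let $Z_j$ be finitely many independent variables. Let $\xi_j=\xi_j(Z_j)$ be centered with $|\xi_j|\le1$, and suppose that $\Xi=\sum_j\xi_j$ has variance $\nu\ge1$. Let $D\ge0$ be a function of the $Z_j$, and let $D^j$ be its value after $Z_j$ is replaced by an independent copy. If $\|D\|_4+\sum_j\mathbb E(D-D^j)^2\le C_0$, then for all $a\in\mathbb R$ and $c>0$,*
$$\mathbb E\big[(1+D)e^{-c(|\Xi-a|-D)_+}\big]\le C(C_0,c)/\sqrt\nu.$$

Each of $R_1,R_2,R_3$ is a sum of functions of at most $2K$ draws. For such a variable $R$, with Hoeffding components $R_E$ indexed by sets of draws,
$$\sum_j\mathbb E(R-R^j)^2=2\sum_E|E|\,\mathbb ER_E^2\le4K\,\mathrm{Var}R.$$
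So Lemma 4 applies to $D$, and (13) is at most $C\eta/\sqrt\nu\le C/\nu$. This proves (11). ∎

### B.1 Proof of Lemma 4

Put
$$f(u,D)=(1+D)e^{-c(|u-a|-D)_+},\qquad\bar f(u,D)=\int_a^uf(u',D)\,du'.$$
Then $|\bar f|\le C(1+D)^2$ and $|\partial_D\bar f|\le C(1+D)$. Also, $f(u',D)\ge e^{-c}f(u,D)$ when $|u-u'|\le1$.

Since $\xi_j$ is centered and independent of $(\Xi-\xi_j,D^j)$,
$$\mathbb E[\Xi\bar f(\Xi,D)]=\sum_j\mathbb E\,\xi_j\big[\bar f(\Xi,D)-\bar f(\Xi-\xi_j,D)\big]+\sum_j\mathbb E\,\xi_j\big[\bar f(\Xi-\xi_j,D)-\bar f(\Xi-\xi_j,D^j)\big].$$
The left side is at most $C\sqrt\nu$. The first sum is at least $e^{-c}\,\mathbb E[f(\Xi,D)\sum_j\xi_j^2]$. The second has absolute value at most
$$C\sum_j\mathbb E\big[|\xi_j|(1+D^j)|D-D^j|+(D-D^j)^2\big]\le C\sqrt\nu,$$
by Cauchy–Schwarz and the independence of $\xi_j$ and $D^j$.

It follows that $\mathbb E[f(\Xi,D)1\{\sum_j\xi_j^2\ge\nu/2\}]\le C/\sqrt\nu$. The complementary event has probability at most $4/\nu$, by Chebyshev's inequality. By Cauchy–Schwarz, it also contributes at most $C/\sqrt\nu$. ∎

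## C Proof of Theorem 3

Describe $\mu$ by its two success probabilities $(p,q)$. Then $\theta=1-pq$, and the null hypothesis is $pq\ge1/4$. Let $r=1/2-1/\sqrt n$, let $h$ be a large constant, and consider
$$P_0:(\tfrac12,\tfrac12),\qquad P_1:(r,r),\qquad P_2:\Big(r+\frac h{\sqrt n},\,r-\frac h{\sqrt n}\Big).$$
Under both $P_1$ and $P_2$, we have $n\sigma^2\to1/8$ and $(\theta-\theta_0)/\sigma\to\sqrt8<3$. Both are therefore alternatives of the required kind.

Suppose that a valid test $\psi$ is within $c_1/n$ of the envelope at both, where $c_1\le1$. We show that it must resemble a binomial test, and then find a null distribution at which this is impossible. Constants $c$ and $C$ depend only on $\alpha$, while $C_h$ may also depend on $h$. We take $n$ large after all constants have been fixed.

**Step 1.** Let $N$ be the number of ones among all $2n$ draws. Let $\psi^*$ be the test of size $\alpha$ under $P_0$ that rejects when $N<k_0$ and randomizes when $N=k_0$. Then $k_0=n+O(\sqrt n)$, and $k_0\le n-1$ because $\alpha<1/2$.

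We use Theorem 4 of Hoeffding (1956): if $N$ counts successes in $m$ independent trials with average success probability $\bar p$, then
$$\mathbb P(N\le k)\le\mathbb P(\mathrm{Bin}(m,\bar p)\le k)\qquad\text{for integers }0\le k\le m\bar p-1.$$
Under our null hypothesis, $\bar p=(p+q)/2\ge\sqrt{pq}\ge1/2$. Applying the theorem at $k_0-1$ and at $k_0$ shows that $\psi^*$ is valid.

The likelihood ratio $dP_1/dP_0$ is $\chi_1e^{-\vartheta(N-k_0)}$, where
$$\vartheta=\log\frac{1-r}r\asymp n^{-1/2},\qquad\log\chi_1=n\log(1-4/n)+(n-k_0)\vartheta=O(1).$$
Put $d=\min\{|N-k_0|,\sqrt n\}$. Since $\mathbb E_0\psi\le\mathbb E_0\psi^*$,
$$\frac{c_1}n\ge\mathbb E_1(\psi^*-\psi)\ge\chi_1\mathbb E_0\big[(\psi^*-\psi)(e^{-\vartheta(N-k_0)}-1)\big]\ge\frac c{\sqrt n}\,\mathbb E_0\big[|\psi^*-\psi|\,d\big].\tag{14}$$

**Step 2.** Apply (11) at $P_2$ with $M=3$, and call the resulting null distribution $P_3:(p_3,q_3)$. The Multi-Jackknife test $\phi$ is valid, so $\mathbb E_2\psi-\mathbb E_2\phi\ge-c_1/n$. Hence
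$$\mathbb E_3\psi\ge\alpha-C/n.\tag{15}$$

The parameters of $P_3$ are within $C/\sqrt n$ of those of $P_2$, so $p_3-q_3\ge h/\sqrt n$ for large $h$. Since $p_3q_3=1/4$,
$$\mathbb E_3N=n\sqrt{1+(p_3-q_3)^2}\ge n+h^2/3.$$
Also, $n/4\le\mathrm{Var}_3N\le n/2$. The Berry–Esseen theorem, applied under $P_3$ and under $P_0$, gives
$$\mathbb E_3\psi^*\le\Phi\Big(\frac{k_0-n-h^2/3}{\sqrt{n/2}}\Big)+\frac C{\sqrt n}\le\alpha-\frac{ch^2-C}{\sqrt n}.\tag{16}$$

**Step 3.** Let $L=dP_3/dP_0$. The measure $L^3dP_0$ has total mass
$$\big(1+12(p_3-\tfrac12)^2\big)^n\big(1+12(q_3-\tfrac12)^2\big)^n\le C_h.$$
After normalization, it is a law of independent trials with success probabilities $1/2+o(1)$. By Berry–Esseen, every atom of $N$ has mass $O(n^{-1/2})$ under this law, and also under $P_3$. Summing over the values of $N$ gives
$$\mathbb E_0\big[L^3d^{-2}1\{d\ge1\}\big]\le C_h/\sqrt n.$$

For any $H>0$ and $d\ge1$, we have $L\le Hd+L^3/(Hd)^2$. Treating $\{N=k_0\}$ separately and using (14),
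$$\mathbb E_3|\psi-\psi^*|\le\frac{C+CHc_1+C_h/H^2}{\sqrt n}.$$
Combining this with (16),
$$\mathbb E_3\psi\le\alpha+\frac{-ch^2+C+CHc_1+C_h/H^2}{\sqrt n}.$$
Choose $h$ large, then $H$ large, and then $c_1$ small, so that the numerator is at most $-1$. For large $n$, this contradicts (15). ∎

## D Proof of Theorem 4

**Part (a).** Given the seed, a monomial in the confusion table is an expectation over independent examples:
$$\prod_r\mathsf c_S(o_r\mid y_r)=\mathbb E\Big[\prod_r\frac{1\{Y_r=y_r,\ f_S(X_r)=o_r\}}{\mathbb P(Y=y_r)}\ \Big|\ S\Big].$$
Thus $\theta$ is the mean of an observable function of one seed and $d$ examples, and this function has a known bounded range. Split the test set into $d$ groups of size at least two, and rescale the function to $[0,1]$. Theorem 1(a), with $K=d+1$, gives the test.

**Part (b).** We use moment matching, as in Lepski et al. (1999), followed by polynomial continuation.

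Since $T$ is outside the span of the monomials of degree at most $n_{\rm x}$, some finitely supported signed measure on confusion tables annihilates those monomials but not $T$. Normalize its positive and negative parts. This gives two probability measures with the same moments up to degree $n_{\rm x}$ and different means of $T$.

Give each the same small weight in a mixture with a common distribution. Because $\inf T<\theta_0<\sup T$, we can choose that distribution so that the midpoint of the two means is $\theta_0$. We obtain finitely supported $\nu_-$ and $\nu_+$ with matching moments and
$$\int T\,d\nu_-<\theta_0<\int T\,d\nu_+.$$

Now fix any task and procedure, with score $\theta'$. Attach $m$ independent uniform variables to each example. For $u\in[0,1]$ and $\nu$ on the segment between $\nu_-$ and $\nu_+$, define a new procedure.

- With probability $1-u$, it returns a model from the original procedure.
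- With probability $u$, it draws $\mathsf c\sim\nu$ and a uniform index $j\le m$. It returns the model that uses an example's $j$th uniform variable to sample an output from $\mathsf c(\cdot\mid Y)$.

The finitely many outputs needed in the second case can be stored among the example's features, so these models are functions of the features alone. For every $m$, the new score is $(1-u)\theta'+u\int T\,d\nu$.

As $m\to\infty$, the probability that two sampled models share an index tends to zero. In the limit, models of the second kind produce independent output columns given the labels. A column $(o_i)$ has probability
$$\int\prod_{i\le n_{\rm x}}\mathsf c(o_i\mid Y_i)\,d\nu(\mathsf c),$$
which is the same for all $\nu$ on the segment. The limiting rejection probability of a given test is therefore a function $\beta(u)$ of $u$ alone. It is a polynomial of degree at most $n_{\rm s}$.

For every $u$ sufficiently close to one, some $\nu$ on the segment makes the score exactly $\theta_0$. An exact test thus has $\beta(u)=\alpha$ on an interval, and hence for all $u$. Taking $u=0$ shows that it rejects the original procedure with probability $\alpha$. ∎
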